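\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\svec}{\operatorname{svec}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Spectral-Box Model for Degree-Six Sum-of-Squares Energy Bounds of Electronic Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spin-free sum-of-squares (SOS) energy bound of an electronic Hamiltonian
was recently shown to be the minimum of a convex quadratic function of one
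symmetric matrix lying between zero and the identity. That bound is in general
inaccurate at first order in the interaction, and it exists only for positive
semidefinite two-electron coefficients. We enlarge the model by cubic
generators, each a ladder operator times a factor of the interaction, and prove
that the resulting degree-six model reduces exactly to a convex problem over
the same spectral box. The reduced objective is explicit up to one scalar
equation per factor. It is defined for coefficients of either sign and equals
the Hartree--Fock energy at every extreme point of the box. Every feasible
iterate yields an SOS certificate, and at interior iterates the Frank--Wolfe gap
is the width of the certified interval. When the spin-free mean-field matrix has
no eigenvalue in $(-\delta,\delta)$, the new bound reduces the spin-free energy
error by at least the factor $3\kappa/(2\delta+3\kappa)$. Here $\kappa$ measures
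the interaction strength and is independent of system size for local factors.
A single convex quadratic program, evaluated by Coulomb and exchange
contractions, already meets this guarantee. We also give a gapless version of
the estimate and show that the bound is exact for the Hubbard dimer at every
coupling.
\end{abstract}

\section{Introduction}
An identity of the form
\[
 H-\varepsilon I=\sum_k O_k^\dagger O_k
\]
proves that $\varepsilon$ lies below the ground-state energy $E_0$ of $H$.
Once the generators allowed in the $O_k$ are fixed, the best $\varepsilon$ is
the value of a semidefinite program (SDP). Richer generators raise the bound,
but they usually enlarge the optimization problem as well.

Low et al.~\cite{low} used spin-free generators for quantum simulation by
spectral amplification, where the cost depends on $E_0-\varepsilon$. Rubin, Low,
and DePrince~\cite{rubin} developed weighted and spin-adapted versions. For $N$
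spatial orbitals, all of these SDPs have order $N^4$ variables. Bao, Wu, Ge, and
Ye~\cite[Theorem~3.4]{bao} eliminated the Gram matrices of the spin-free model.
They proved that, if the two-electron coefficient matrix $H_2$ is positive
semidefinite (PSD), its value is
\begin{equation}
 \varepsilon_0=\min_{0\preceq\Gamma\preceq I_N}\phi(\Gamma),\qquad
 \phi(\Gamma)=2\Tr(H_1\Gamma)+4\svec(\Gamma)^TH_2\svec(\Gamma),
 \label{eq:bao}
\end{equation}
and they solved this problem with over $10^4$ orbitals. They asked whether
stronger SOS models, including those of higher degree, admit a similar
elimination, operator evaluation, and recovery map.

We give a degree-six model that admits all three. Write the interaction as a
signed sum $\sum_\ell s_\ell\wh L_\ell^{\,2}$ of squares of one-body operators.
The function $\phi$ replaces each operator by its mean and so ignores its
variance. We add the generators $a_{i\sigma}\wh L_\ell$ and
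$a_{i\sigma}^\dagger\wh L_\ell$, with Gram blocks tied so that the degree-six
terms cancel. The entire effect of these blocks is to restrict the variance $v$
of $\wh L_\ell$ by
\begin{equation}
 vI_N\succeq C^TC,\qquad
 \bigl|v-\|C\|_F^2\bigr|\le
 2\bigl\|(vI_N-C^TC)^{1/2}L_\ell(\Gamma-\Gamma^2)^{1/2}\bigr\|_*,
 \label{eq:intro}
\end{equation}
where $C=[\Gamma,L_\ell]$ and $\|\cdot\|_*$ is the trace norm. The new bound is
the minimum over the spectral box of $\phi$ plus the smallest admissible values
of $s_\ell v$.

The paper has three main results.
\begin{enumerate}[leftmargin=*]
\item An exact convex spectral-box reformulation of the degree-six model, with
certificate recovery at every feasible iterate (Theorem~\ref{thm:main} and
Proposition~\ref{prop:recovery}). It needs no sign condition on $H_2$ and
contains \eqref{eq:bao} as the case with no cubic blocks.
\item A family of convex quadratic programs (QPs) between the two bounds, whose
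gradients need one Coulomb and one exchange contraction
(Proposition~\ref{prop:qp}).
\item Estimates against the true ground-state energy. For gapped systems with
local factors, the error per orbital improves from first to second order in the
interaction, uniformly in $N$ (Theorems~\ref{thm:error} and~\ref{thm:signed}).
\end{enumerate}

\paragraph{Relation to existing methods.}
Pairing cubic generators so that their highest terms cancel is the idea behind
the $T_1$ and $T_2$ conditions~\cite{erdahl,zhao}. Hastings used it to construct
degree-six certificates that reproduce low orders of perturbation
theory~\cite{hastings1,hastings2,hastings3}. His self-consistent certificates
are accurate to third order, which is higher than ours, and are parametrized by
four-index tensors. The $T_1$ and $T_2$ relaxations and the spin-adapted models
of~\cite{rubin} also keep four-index variables. We do not claim a bound tighter
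than these. Our aim is to improve the bound available from a convex problem in
one $N\times N$ matrix, for which \eqref{eq:bao} is the closest result we know.

Inequality~\eqref{eq:intro} is related to the correlation estimates of
Bach~\cite{bach} and Graf and Solovej~\cite{gs} (see also~\cite{bkm}), which
control the error of Hartree--Fock theory through $\Gamma-\Gamma^2$.
Christiansen~\cite{chr} proved an estimate of this kind by weighting the ladder
operators with $\Gamma$ and $I_N-\Gamma$ and bounding a cubic anticommutator by
the particle number. The same weights occur in our recovery map. In our model,
however, the degree-six terms sum exactly to a multiple of $\wh L_\ell^{\,2}$,
which the interaction absorbs. This leads to a convex functional that is the
exact value of an SDP. The last step of the recovery, including the role of the
Frank--Wolfe gap, follows~\cite[Proposition~3.5]{bao}.

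Section~\ref{sec:model} defines the model, and Section~\ref{sec:reduction}
reduces it. Sections~\ref{sec:operator} and~\ref{sec:accuracy} treat evaluation
and accuracy. The proofs are in the appendices.

\section{Electronic Hamiltonian and the extended SOS model}
\label{sec:model}

\subsection{Spin-free notation and interaction factors}
Let $a_{i\sigma}$, with $1\le i\le N$ and $\sigma\in\{\uparrow,\downarrow\}$, be
fermionic annihilation operators on the full Fock space. Write $a_\sigma$ for
the column with entries $a_{i\sigma}$ and $\bar a_\sigma$ for the column with
entries $a_{i\sigma}^\dagger$. For a real $N\times N$ matrix $M$, put
\[
 E_{ij}=\sum_\sigma a_{i\sigma}^\dagger a_{j\sigma},\qquad
 \wh M=\sum_{i,j}M_{ij}E_{ij}.
\]
The anticommutation relations give
\begin{equation}
 \sum_\sigma a_\sigma^\dagger Ma_\sigma=\wh M,\qquad
 \sum_\sigma\bar a_\sigma^\dagger M\bar a_\sigma=2\Tr(M)I-\wh{M^T},\qquad
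 [\wh M,\wh{M'}]=\wh{[M,M']}.
 \label{eq:car}
\end{equation}
Let $\Sym^N$ be the space of real symmetric matrices and $\svec$ its isometric
vectorization. We write $\langle A,B\rangle=\Tr(A^TB)$, $\|A\|$ for the operator
norm, and $A^+$ for the pseudoinverse. For symmetric $A$, the matrices $A_+$ and
$|A|$ are its positive part and absolute value. To an affine function
$\alpha(\Gamma)=2\Tr(M\Gamma)+b$ with $M\in\Sym^N$ we associate the operator
$\wh\alpha=\wh M+bI$.

We omit the core energy. For real spin-independent integrals
$g_{ijkl}=(ij|kl)$, the Hamiltonian is
$H=\wh{H_1}+\frac12\sum g_{ijkl}E_{ij}E_{kl}$, where $H_1\in\Sym^N$ includes the
reordering correction. As in~\cite{bao}, $H_2$ is the restriction of $g/2$ to
symmetric orbital pairs. Fix a factorization
\begin{equation}
 H_2=\sum_{\ell=1}^rs_\ell\svec(L_\ell)\svec(L_\ell)^T,\qquad
 H=\wh{H_1}+\sum_{\ell=1}^rs_\ell\wh L_\ell^{\,2},
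 \label{eq:factor}
\end{equation}
with $s_\ell\in\{1,-1\}$ and linearly independent $L_\ell\in\Sym^N$. A spectral
decomposition always supplies one, and so does a pivoted Cholesky decomposition
when $H_2\succeq0$. We assume $r\ge1$ and let $E_0$ be the lowest eigenvalue of
$H$ on Fock space.

The spectral box is $\B=\{\Gamma\in\Sym^N:0\preceq\Gamma\preceq I_N\}$. Define
\[
 \mu_\ell(\Gamma)=2\Tr(L_\ell\Gamma),\qquad
 C_\ell(\Gamma)=[\Gamma,L_\ell],\qquad
 \Theta(\Gamma)=\Gamma-\Gamma^2,
\]
so that $\phi=2\Tr(H_1\Gamma)+\sum_\ell s_\ell\mu_\ell^2$. Each $C_\ell$ is
antisymmetric. We drop the index $\ell$ when only one factor is involved.

For $\Gamma\in\B$, fill the eigenorbitals of $\Gamma$ independently for each
spin, with the eigenvalues as probabilities. This quasi-free state has
$\langle\wh\alpha\rangle_\Gamma=\alpha(\Gamma)$, and the variance of $\wh L$ in
it is $2\Tr(L\Gamma L(I_N-\Gamma))$. Its energy is therefore
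\begin{equation}
 \langle H\rangle_\Gamma=\phi(\Gamma)
 +\sum_\ell s_\ell\bigl(\|C_\ell\|_F^2+2\Tr(L_\ell^2\Theta)\bigr)\ge E_0.
 \label{eq:hf}
\end{equation}
When $\Gamma$ is a projector, the state is a closed-shell Slater determinant.

\subsection{The spin-free cone and the cubic blocks}
Let $\mathcal C_0$ consist of all sums of squares $O^\dagger O$ in which each
$O$ lies in the real span of one of the lists
\[
 \{I,E_{ij}\}_{i,j},\qquad\{a_{i\sigma}\}_i,\qquad\{a_{i\sigma}^\dagger\}_i
 \qquad(\sigma=\uparrow,\downarrow).
\]
This is the five-block cone of~\cite{bao}, whose particle--hole generators have
the same span as the first list. The following fact is contained
in~\cite[Proposition~3.1 and Theorem~3.4]{bao}. A short proof is included in
Appendix~\ref{app:matching}.

\begin{lemma}[Spin-free certificates]
\label{lem:base}
If $\alpha$ is affine and
$\wh\alpha+\sum_\ell\beta_\ell\wh L_\ell^{\,2}\in\mathcal C_0$, then every
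$\beta_\ell\ge0$, and $\alpha+\sum_\ell\beta_\ell\mu_\ell^2\ge0$ on $\B$.
\end{lemma}

For a factor $L$, form the operator columns
$p_\sigma=[a_\sigma;a_\sigma\wh L]$ and
$q_\sigma=[\bar a_\sigma;\bar a_\sigma\wh L]$. Let $\mathcal C_L$ be the cone of
operators
\begin{equation}
 \Sigma=\frac12\sum_\sigma\left(
 p_\sigma^\dagger\begin{bmatrix}D&S\\S^T&Y\end{bmatrix}p_\sigma
 +q_\sigma^\dagger\begin{bmatrix}Q&S-tL\\S^T-tL&Y\end{bmatrix}q_\sigma\right),
 \label{eq:block}
\end{equation}
where $t\in\R$ and both real Gram matrices, of order $2N$, are PSD.

Choose a set $\I\subseteq\{1,\dots,r\}$ that contains every $\ell$ with
$s_\ell=-1$. The extended model is
\begin{equation}
 \varepsilon^\star=\sup\{\varepsilon:H-\varepsilon I\in\mathcal C\},\qquad
 \mathcal C=\mathcal C_0+\sum_{\ell\in\I}\mathcal C_{L_\ell}.
 \tag{SOS6}\label{eq:sos}
\end{equation}
Every element of $\mathcal C$ is a sum of squares, so $\varepsilon^\star\le E_0$.
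The choice $\I=\emptyset$ is the spin-free model.

\section{Exact reformulation and recoverable optimality gaps}
\label{sec:reduction}
We remove the variables of each cubic block in two stages. The matrices $D,Q,S$
are eliminated by completing a square. The remaining pair $(t,Y)$ is then
eliminated in favor of a scalar variance.

\subsection{Cancellation of the degree-six terms}
\begin{proposition}[Exact coefficient matching]
\label{prop:matching}
The operator \eqref{eq:block} equals $c\wh L^{\,2}-\wh\alpha$, where
$c=t+\Tr Y$ and
\begin{equation}
 \alpha(\Gamma)=-\Tr(M\Gamma)-\Tr Q,\qquad
 M=D-Q+[S-S^T,L]+4\Tr(S-tL)\,L.
 \label{eq:alpha}
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:matching}. The coefficient $c$ can have
either sign, so the model can represent attractive factors.

\subsection{Elimination of the Gram blocks}
Call $(t,Y)$ a \emph{multiplier pair} for $L$ if $Y\succeq0$ and
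$\range(tL)\subseteq\range(Y)$. For such a pair, $Z=tLY^+$ satisfies $ZY=tL$.
Define the quadratic function
\begin{equation}
 \chi_{t,Y}(\Gamma)=t\|C\|_F^2+\Tr(YC^TC)-t^2\Tr(LY^+L\Theta).
 \label{eq:chi}
\end{equation}
For $\Gamma\in\Sym^N$, set
\begin{equation}
\begin{gathered}
 A_\Gamma=(I_N-\Gamma)Z-C(\Gamma)-\mu(\Gamma)I_N,\\
 S=A_\Gamma Y,\qquad D=A_\Gamma YA_\Gamma^T,\qquad
 Q=(A_\Gamma-Z)Y(A_\Gamma-Z)^T.
\end{gathered}
\label{eq:recover}
\end{equation}

\begin{proposition}[Elimination of $D$, $Q$, and $S$]
\label{prop:elim}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If both Gram matrices in \eqref{eq:block} are PSD, then $(t,Y)$ is a
multiplier pair and $\alpha\le c\mu^2+\chi_{t,Y}$ on $\B$.
\item For every multiplier pair, $c\mu^2+\chi_{t,Y}$ is convex on $\Sym^N$.
The choice \eqref{eq:recover} makes both Gram matrices PSD, and the resulting
$\alpha$ is the tangent plane of this function at $\Gamma$.
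\end{enumerate}
\end{proposition}
Appendix~\ref{app:elim} gives the proof.

\subsection{The variance interval}
For $\Gamma\in\B$ and $v\ge\|C\|^2$, let
$\nu(v)=\|(vI_N-C^TC)^{1/2}L\Theta^{1/2}\|_*$, and define
\begin{equation}
 \V_L(\Gamma)=\bigl\{v\ge\|C\|^2:\ \bigl|v-\|C\|_F^2\bigr|\le2\nu(v)\bigr\}.
 \label{eq:interval}
\end{equation}
This set contains $\|C\|_F^2$. Since $\nu(v)\le\sqrt v\,\|L\Theta^{1/2}\|_*$,
its elements satisfy
\begin{equation}
 \sqrt v\le\|C\|_F+2\|L\Theta^{1/2}\|_*.
 \label{eq:vmax}
\end{equation}
With $J=L\Theta L$ we have $\nu(v)=\Tr[(J^{1/2}(vI_N-C^TC)J^{1/2})^{1/2}]$,
which is concave in $v$. Hence $\V_L(\Gamma)$ is a compact interval. For a
factor with sign $s$, put
\[
 w(\Gamma)=\min\{sv:v\in\V_L(\Gamma)\}.
\]

\begin{proposition}[Elimination of the multipliers]
\label{prop:interval}
For every $\Gamma\in\B$,
\begin{equation}
 w(\Gamma)=\sup\{\chi_{t,Y}(\Gamma):(t,Y)\text{ a multiplier pair},\ t+\Tr Y\le s\}.
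 \label{eq:sup}
\end{equation}
Suppose $0\prec\Gamma\prec I_N$. Let $v=sw(\Gamma)$ and $R=vI_N-C^TC$. If $R$ is
singular, then $s=1$, and the supremum is attained at $(0,uu^T)$ for any unit
vector $u\in\ker R$. Otherwise it is attained at
\begin{equation}
 (t,Y)=\frac{(s,W)}{1+s\Tr W},\qquad
 W=R^{-1/2}(R^{1/2}JR^{1/2})^{1/2}R^{-1/2}.
 \label{eq:opt}
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:interval}.

To interpret the interval, take any Fock-space state and set
$\Gamma_{ij}=\frac12\operatorname{Re}\langle E_{ij}\rangle$. The expectation of
the block \eqref{eq:recover} is nonnegative, which says that
$c\operatorname{Var}(\wh L)\ge\chi_{t,Y}(\Gamma)$. Applying \eqref{eq:sup} with
both signs gives $\operatorname{Var}(\wh L)\in\V_L(\Gamma)$.

\subsection{The spectral-box convex program}
Let $\mathcal M$ be the set of families $m=(t_\ell,Y_\ell)_{\ell\in\I}$ of
multiplier pairs with $c_\ell:=t_\ell+\Tr Y_\ell\le s_\ell$. Put $c_\ell=0$ for
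$\ell\notin\I$. Define
\begin{equation}
 \boxed{\ \Phi(\Gamma)=\phi(\Gamma)+\sum_{\ell\in\I}\
 \min_{v\in\V_{L_\ell}(\Gamma)}s_\ell v\ }
 \qquad\text{and}\qquad
 \psi_m=\phi+\sum_{\ell\in\I}\chi_{t_\ell,Y_\ell}.
 \label{eq:Phi}
\end{equation}
Proposition~\ref{prop:elim}(b) and the inequalities $s_\ell-c_\ell\ge0$ show
that each $\psi_m$ is a convex quadratic function.
Proposition~\ref{prop:interval} gives $\Phi=\sup_m\psi_m$ on $\B$.

\begin{theorem}[Exact spectral-box reformulation in degree six]
\label{thm:main}
Let $H_1$ and $H_2$ be any real symmetric coefficient matrices, factorized as in
\eqref{eq:factor}, and let $\I$ contain the negative factors. Then $\Phi$ is
finite, convex, and lower semicontinuous on $\B$, and
\begin{equation}
 \varepsilon^\star=\min_{\Gamma\in\B}\Phi(\Gamma)
 =\max_{m\in\mathcal M}\ \min_{\Gamma\in\B}\psi_m(\Gamma).
 \label{eq:main}
\end{equation}
These extrema and the supremum in \eqref{eq:sos} are attained. If
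$\I=\{1,\dots,r\}$, then $\Phi(P)$ equals the Slater determinant energy
$\langle H\rangle_P$ for every projector $P$.
\end{theorem}
Appendix~\ref{app:main} contains the proof. For $\I=\emptyset$ the theorem
reduces to \eqref{eq:bao}. For every $\I$, the variable in the middle of
\eqref{eq:main} is still a single symmetric $N\times N$ matrix.

\subsection{Feasible recovery and a global stopping criterion}
Fix $m\in\mathcal M$ and $\Gamma\in\B$. Let $\Sigma_\ell$ be the block given by
\eqref{eq:recover}, with matrix $M_\ell$ in \eqref{eq:alpha}. By
Proposition~\ref{prop:elim}(b), the gradient of $\psi_m$ at $\Gamma$ is
\[
 G=2H_1+4\sum_{\ell=1}^r(s_\ell-c_\ell)\mu_\ell L_\ell-\sum_{\ell\in\I}M_\ell.
\]
The Frank--Wolfe gap is
\[
 g_{\rm FW}=\max_{\Gamma'\in\B}\Tr\bigl(G(\Gamma-\Gamma')\bigr)
 =\Tr(G\Gamma)+\Tr\bigl((-G)_+\bigr).
\]

\begin{proposition}[Recovery at a feasible iterate]
\label{prop:recovery}
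For every $m\in\mathcal M$ and $\Gamma\in\B$,
\begin{equation}
\begin{aligned}
 H-\bigl(\psi_m(\Gamma)-g_{\rm FW}\bigr)I
 ={}&\sum_{\ell\in\I}\Sigma_\ell
 +\sum_{\ell=1}^r(s_\ell-c_\ell)(\wh L_\ell-\mu_\ell I)^2\\
 &+\frac12\sum_\sigma\bigl(a_\sigma^\dagger G_+a_\sigma
 +\bar a_\sigma^\dagger(-G)_+\bar a_\sigma\bigr).
\end{aligned}
\label{eq:certificate}
\end{equation}
The right side belongs to $\mathcal C$, and
$\psi_m(\Gamma)-g_{\rm FW}\le\varepsilon^\star\le\Phi(\Gamma)$.

If $0\prec\Gamma\prec I_N$ and $m$ is chosen as in
Proposition~\ref{prop:interval}, then $G$ is a subgradient of $\Phi$ and
\[
 \Phi(\Gamma)-g_{\rm FW}\le\varepsilon^\star\le\Phi(\Gamma).
\]
If $\Gamma$ minimizes $\Phi$ and $m$ attains the maximum in \eqref{eq:main},
then $g_{\rm FW}=0$ and \eqref{eq:certificate} is an optimal certificate.
\end{proposition}
This is proved together with Theorem~\ref{thm:main} in
Appendix~\ref{app:main}.

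\section{Operator evaluation of the spectral-box problem}
\label{sec:operator}
From now on $\I=\{1,\dots,r\}$.

\subsection{Evaluation one factor at a time}
The required endpoint of \eqref{eq:interval} can be found by bisection, starting
from the bracket given by $\|C\|^2$, $\|C\|_F^2$, and \eqref{eq:vmax}. Each step
evaluates $\nu$ once, at a cost of $O(N^3)$ operations. The formulas
\eqref{eq:opt}, \eqref{eq:recover}, and \eqref{eq:alpha} have the same cost.
The factors can be processed in turn, so $\Phi$ and a subgradient at an interior
point need only $O(N^2)$ memory in addition to the input. The bisection need not
be exact for the certificate to be valid, because \eqref{eq:certificate} holds
for every $m\in\mathcal M$.

\subsection{A Coulomb--exchange quadratic program}
Define
\begin{equation}
 X(\Gamma)=\sum_\ell\|[\Gamma,L_\ell]\|_F^2,\qquad
 \Omega=\sum_\ell\|L_\ell\|_*\,|L_\ell|,\qquad\kappa=\|\Omega\|.
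 \label{eq:kappa}
\end{equation}
Suppose that each factor is supported on at most $k$ orbitals, each orbital
meets at most $z$ supports, and $\|L_\ell\|^2\le u$. Then $\kappa\le kzu$,
whatever the value of $N$.

\begin{proposition}[Intermediate quadratic programs]
\label{prop:qp}
Let $H_2\succeq0$ and $0\le\tau<1$. The function
\begin{equation}
 \phi_\tau(\Gamma)=\phi(\Gamma)+\tau X(\Gamma)
 -\frac{\tau^2}{1-\tau}\Tr\bigl(\Omega(\Gamma-\Gamma^2)\bigr)
 \tag{QP$_\tau$}\label{eq:qp}
\end{equation}
is a convex quadratic. On $\B$ it satisfies $\phi_\tau\le\psi_m\le\Phi$, where
$t_\ell=\tau$ and $Y_\ell=(1-\tau)|L_\ell|/\|L_\ell\|_*$. Its gradient is
\[
 2H_1+4\mathcal J(\Gamma)
 +\tau\bigl(\mathcal K(I_N)\Gamma+\Gamma\mathcal K(I_N)-2\mathcal K(\Gamma)\bigr)
 +\frac{\tau^2}{1-\tau}(\Omega\Gamma+\Gamma\Omega-\Omega),
\]
where $\mathcal J(\Gamma)_{ij}=\sum_{k,l}g_{ijkl}\Gamma_{kl}$ and
$\mathcal K(\Gamma)_{il}=\sum_{j,k}g_{ijkl}\Gamma_{jk}$.
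\end{proposition}
The proof is in Appendix~\ref{app:qp}. After $\Omega$ and $\mathcal K(I_N)$ have
been computed once, a Hessian action uses one Coulomb contraction, one exchange
contraction, and products of $N\times N$ matrices. The cached Frank--Wolfe
method of~\cite{bao} therefore applies to \eqref{eq:qp}. At any feasible
iterate, the objective minus the Frank--Wolfe gap is a lower bound on
$\varepsilon^\star$.

\section{Accuracy of the bounds}
\label{sec:accuracy}
All results in this section are proved in Appendix~\ref{app:accuracy}.

\subsection{Comparison with the spin-free bound}
\begin{proposition}[Strict improvement and additivity]
\label{prop:strict}
If $H_2\succeq0$, then $\varepsilon^\star>\varepsilon_0$ unless some minimizer of
$\phi$ commutes with every $L_\ell$, in which case the two are equal. For
arbitrary signs, $\varepsilon^\star$ is additive over noninteracting fragments
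that are factorized separately.
\end{proposition}

The next theorem measures the improvement against $E_0$. It does not assume
that the interaction is small.

\begin{theorem}[Reduction of the energy error]
\label{thm:error}
Let $H_2\succeq0$, let $\Gamma_0$ minimize $\phi$ on $\B$, and put
$K=\frac12\nabla\phi(\Gamma_0)$. For $\delta>0$, let $d_\delta$ be the number of
eigenvalues of $K$ in $(-\delta,\delta)$, and set $\tau=2\delta/(2\delta+\kappa)$.
Then
\begin{equation}
 0\le E_0-\varepsilon^\star\le E_0-\min_\B\phi_\tau
 \le\frac{3\kappa}{2\delta+3\kappa}\,(E_0-\varepsilon_0)
 +\Bigl(2\delta+\frac\kappa2\Bigr)d_\delta.
 \label{eq:error}
\end{equation}
Moreover, $E_0-\varepsilon_0\le\kappa N/2$. If $d_\delta=0$, then
\begin{equation}
 \frac{2\delta}{2\delta+3\kappa}X(\Gamma_0)\le E_0-\varepsilon_0\le X(\Gamma_0).
 \label{eq:olderror}
\end{equation}
\end{theorem}

In the gapped case $d_\delta=0$, the estimate \eqref{eq:olderror} identifies the
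spin-free error with $X(\Gamma_0)$ to leading order. This quantity is linear in
$H_2$ at fixed $\Gamma_0$, so the error is of first order. By \eqref{eq:error},
the new error is at most $3\kappa^2N/(4\delta)$. In the gapless case, if
$\kappa\le1$ and $d_\delta=O(\delta N)$ at $\delta=\kappa^{2/3}$, the new error is
$O(\kappa^{4/3}N)$.

Spin-free particle-number weights~\cite{rubin} cannot produce this gain. For an
electron number $\eta$ and an affine function $\alpha$, such a weight adds
$(\sum_iE_{ii}-\eta I)\wh\alpha$ to $H$. It adds
$(2\Tr\Gamma-\eta)\alpha(\Gamma)$ to $\phi$. Lemma~\ref{lem:base}, applied to a
factorization of the modified Hamiltonian, shows that for $\eta=2\Tr\Gamma_0$
the weighted bound is still at most $\phi(\Gamma_0)=\varepsilon_0$.

\subsection{Indefinite two-electron coefficients}
By Lemma~\ref{lem:base}, the spin-free model is infeasible when $H_2$ has a
negative eigenvalue. The extended model remains accurate to first order.

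\begin{theorem}[Error for arbitrary signs]
\label{thm:signed}
Suppose that $H_1$ has no eigenvalue in $(-\delta,\delta)$, where $\delta>0$, and
let $P$ be the projector onto its negative eigenspace. For arbitrary signs
$s_\ell$,
\[
 \langle H\rangle_P-\frac{20\kappa^2N}{\delta}\le\varepsilon^\star\le E_0\le\langle H\rangle_P.
\]
\end{theorem}

\subsection{Hubbard models}
For factors of rank one, the scalar equations can be solved in closed form. Let
\[
 H=\wh T+\frac U2\sum_i(E_{ii}-I)^2,\qquad L_i=\sqrt{|U|/2}\;e_ie_i^T,
\]
where $U\ne0$ and $T\in\Sym^N$ has zero diagonal. Here $\kappa=|U|/2$. We keep
the constant $UN/2$ in $\phi$, $\Phi$, and all energies.

\begin{proposition}[Closed form and strong coupling]
\label{prop:hubbard}
With $n_i=\Gamma_{ii}$,
\begin{equation}
 \Phi(\Gamma)=2\Tr(T\Gamma)+\sum_i\Bigl[\frac U2(2n_i-1)^2+Un_i(1-n_i)
 -|U|\sqrt{n_i(1-n_i)\Theta_{ii}}\Bigr].
 \label{eq:hubbard}
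\end{equation}
For $N=2$, we have $\varepsilon^\star=E_0$ for every $U\neq0$. For any $N$ and
$U>0$,
\[
 -2\|T\|_F^2/U\le\varepsilon^\star\le E_0\le0,
\]
whereas $\varepsilon_0=-\|T\|_*$ whenever the hopping graph is bipartite.
\end{proposition}
On a bipartite graph, the new error thus vanishes as $U\to\infty$, while the
spin-free error tends to $\|T\|_*$. Lower bounds of order $1/U$ for the Hubbard
model are classical~\cite{lm}. The purpose of the example is to separate the two
relaxations outside the perturbative regime. The dimer also shows that the
constant $2$ in \eqref{eq:interval} cannot be lowered.

\section{Discussion}
The spin-free model sees only the means of the interaction factors. The cubic
blocks add information about their variances without coupling different factors
except through $\Gamma$. This separation is what permits an exact elimination.
It also makes $\varepsilon^\star$ depend on the factorization. Allowing Gram
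entries between different factors could remove that dependence, but we do not
have a closed form for such a model.

The guarantees in Section~\ref{sec:accuracy} are strongest for local factors.
For long-range Coulomb integrals $\kappa$ may grow with the system, and for
molecules $\kappa/\delta$ need not be small. We report no numerical
experiments, so the size of the gain on molecular benchmarks remains to be
measured. Finally, $\Phi$ need not be smooth. The recovered interval is valid at
every iterate, but we have not proved a convergence rate for a solver applied
directly to $\Phi$. This issue does not arise for the quadratic functions
$\psi_m$ and $\phi_\tau$.

\section{Conclusion}
The spectral-box reformulation extends from the spin-free SOS model to a
degree-six model, with the same matrix variable, explicit certificate recovery,
and no sign restriction on the interaction. The extended objective agrees with
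Hartree--Fock theory on projectors. For gapped systems with local factors, it
removes the first-order error of the spin-free bound uniformly in the system
size. For PSD coefficients, one Coulomb--exchange quadratic program achieves
the same guarantee.

\appendix
\section{Exact coefficient matching}
\label{app:matching}
Write the Fock space as $\mathcal F_\uparrow\otimes\mathcal F_\downarrow$. Then
$\wh M=\widetilde M\otimes I+I\otimes\widetilde M$, where
$\widetilde M=\sum M_{ij}a_i^\dagger a_j$ acts on one spin sector. Testing on the
vacuum and on one-particle states shows that $I$ and the $a_i^\dagger a_j$ are
linearly independent.

\subsection{Proof of Lemma~\ref{lem:base}}
\begin{proof}
Suppose that
\[
 \wh\alpha+\sum_\ell\beta_\ell\wh L_\ell^{\,2}
 =\sum_k(\wh M_k+b_kI)^\dagger(\wh M_k+b_kI)+\Sigma',
\]
where $\Sigma'$ collects the squares of linear generators. Modulo operators that
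act on only one spin sector, $\wh M\wh{M'}$ equals
$\widetilde M\otimes\widetilde{M'}+\widetilde{M'}\otimes\widetilde M$. Split
$M_k$ into its symmetric and antisymmetric parts $M_k^s$ and $M_k^a$. Comparing
the mixed-spin terms gives
\[
 \sum_k(M_k^s\otimes M_k^s-M_k^a\otimes M_k^a)=\sum_\ell\beta_\ell L_\ell\otimes L_\ell.
\]
Projecting both tensor factors onto antisymmetric matrices gives
$\sum_kM_k^a\otimes M_k^a=0$, so every $M_k^a$ vanishes. Thus
$\sum_\ell\beta_\ell L_\ell\otimes L_\ell=\sum_kM_k\otimes M_k$ is a PSD form.
Evaluate it on a matrix that is orthogonal to every factor except $L_\ell$ and
is not orthogonal to $L_\ell$. This gives $\beta_\ell\ge0$.

The same tensor identity gives $\sum_k\wh M_k^2=\sum_\ell\beta_\ell\wh L_\ell^{\,2}$.
Hence $\wh\alpha=\sum_k(2b_k\wh M_k+b_k^2I)+\Sigma'$. Taking the expectation in
the quasi-free state of $\Gamma\in\B$ yields
\[
 \alpha(\Gamma)\ge\sum_k\bigl(4b_k\Tr(M_k\Gamma)+b_k^2\bigr)
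 \ge-\sum_k\bigl(2\Tr(M_k\Gamma)\bigr)^2=-\sum_\ell\beta_\ell\mu_\ell^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:matching}}
\begin{proof}
Put $S'=S-tL$. By \eqref{eq:car}, the particle and hole parts of $2\Sigma$ are,
respectively,
\begin{gather*}
 \wh D+\wh S\wh L+\wh L\wh{S^T}+\wh L\wh Y\wh L,\\
 2\Tr(Q)I-\wh Q+4\Tr(S')\wh L-\wh{S'^T}\wh L-\wh L\wh{S'}
 +2\Tr(Y)\wh L^{\,2}-\wh L\wh Y\wh L.
\end{gather*}
The terms $\wh L\wh Y\wh L$ cancel. The products involving $S$ and $S'$ add up to
\[
 (\wh S-\wh{S^T}+t\wh L)\wh L+\wh L(\wh{S^T}-\wh S+t\wh L)
 =2t\wh L^{\,2}+\wh{[S-S^T,L]}.
\]
Therefore $2\Sigma=2c\wh L^{\,2}+\wh M+2\Tr(Q)I$. The matrix $M$ is symmetric, so
this is the stated identity.
\end{proof}

\section{Proofs of elimination, duality, and recovery}

\subsection{Proof of Proposition~\ref{prop:elim}}
\label{app:elim}
\begin{proof}
Since $C$ is antisymmetric, $\Tr([S-S^T,L]\Gamma)=2\langle S,C\rangle$. Thus
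\eqref{eq:alpha} reads
\begin{equation}
 -\alpha(\Gamma)=\Tr(D\Gamma)+\Tr\bigl(Q(I_N-\Gamma)\bigr)
 +2\langle S,C\rangle+2\mu\Tr(S-tL).
 \label{eq:minusalpha}
\end{equation}
Fix a multiplier pair and any real matrix $A$. Set
\[
 S=AY,\qquad D=AYA^T,\qquad Q=(A-Z)Y(A-Z)^T,
\]
and let $\alpha_A$ be the resulting affine function. The two Gram matrices are
$[A;I_N]Y[A;I_N]^T$ and $[A-Z;I_N]Y[A-Z;I_N]^T$, so they are PSD. We claim that
for every $\Gamma\in\Sym^N$,
\begin{equation}
 \alpha_A(\Gamma)=c\mu^2+\chi_{t,Y}(\Gamma)-\|(A-A_\Gamma)Y^{1/2}\|_F^2.
 \label{eq:square}
\end{equation}

Write $A=(I_N-\Gamma)Z+B$, so that $A-Z=-\Gamma Z+B$. In the first two terms of
\eqref{eq:minusalpha}, the products of $B$ with $Z$ cancel. Because
$\Gamma(I_N-\Gamma)^2+(I_N-\Gamma)\Gamma^2=\Theta$, these two terms sum to
\[
 \Tr(BYB^T)+\Tr(\Theta ZYZ^T),\qquad ZYZ^T=t^2LY^+L.
\]
Next, $S=t(I_N-\Gamma)L+BY$. We have $\langle L,C\rangle=0$,
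$\langle\Gamma L,C\rangle=\frac12\|C\|_F^2$, and $\Tr(\Gamma L)=\mu/2$. The last
two terms of \eqref{eq:minusalpha} therefore sum to
\[
 -t\|C\|_F^2-t\mu^2+2\langle BY,C+\mu I_N\rangle.
\]
Finally, $\Tr(CY)=0$ gives
\[
 \Tr(BYB^T)+2\langle BY,C+\mu I_N\rangle
 =\|(B+C+\mu I_N)Y^{1/2}\|_F^2-\Tr(YC^TC)-\mu^2\Tr Y.
\]
Since $B+C+\mu I_N=A-A_\Gamma$, this proves \eqref{eq:square}.

It follows that $c\mu^2+\chi_{t,Y}=\max_A\alpha_A$ on $\Sym^N$, so this function
is convex. The affine minorant $\alpha_{A_\Gamma}$ touches it at $\Gamma$ and is
therefore its tangent plane there. This proves (b).

For (a), put $S'=S-tL$. The Schur complement conditions for the two PSD
matrices are
\[
 S=SY^+Y,\qquad S'=S'Y^+Y,\qquad D\succeq SY^+S^T,\qquad Q\succeq S'Y^+S'^T.
\]
Subtracting the first two gives $tL=tLY^+Y$, so $(t,Y)$ is a multiplier pair.
With $A=SY^+$, we have $S=AY$, $D\succeq AYA^T$, and $Q\succeq(A-Z)Y(A-Z)^T$.
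On $\B$, \eqref{eq:minusalpha} then gives $\alpha\le\alpha_A$, and
\eqref{eq:square} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:interval}}
\label{app:interval}
The matrix $W$ below is the standard optimizer in the variational formula for
the matrix fidelity; see~\cite{bjl}. We verify the properties that we use.

\begin{proof}
Denote the supremum in \eqref{eq:sup} by $\bar w(\Gamma)$. It is taken over a
nonempty set, which contains $(s-1,I_N/N)$.

\emph{Upper bound.}
For $v\in\V_L(\Gamma)$ and $R=vI_N-C^TC$,
\begin{equation}
 cv-\chi_{t,Y}(\Gamma)=t\bigl(v-\|C\|_F^2\bigr)+\Tr(YR)+t^2\Tr(Y^+J).
 \label{eq:slack}
\end{equation}
Using $tL=ZY$ and the inequality $2\|AB\|_*\le\|A\|_F^2+\|B\|_F^2$, we obtain
\[
 2|t|\nu(v)=2\|\Theta^{1/2}ZY^{1/2}\cdot Y^{1/2}R^{1/2}\|_*
 \le t^2\Tr(Y^+J)+\Tr(YR).
\]
Hence \eqref{eq:slack} is nonnegative. Since $v\ge0$ and $c\le s$, it follows
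that $\chi_{t,Y}(\Gamma)\le sv$. Thus $\bar w\le w$ on $\B$.

\emph{Interior points.}
Let $\Theta\succ0$ and $v=sw(\Gamma)$. Suppose first that $s=-1$, so that
$v\ge\|C\|_F^2$. If $C\ne0$, antisymmetry gives $\|C\|_F^2\ge2\|C\|^2$, and hence
$R\succ0$. If $C=0$, then $v=4\|L\Theta^{1/2}\|_*^2>0$, and again $R\succ0$.
So $R$ can be singular only when $s=1$. In that case, for a unit vector
$u\in\ker R$, we have $\chi_{0,uu^T}(\Gamma)=u^TC^TCu=v$, as required.

Now let $R\succ0$. Then $\nu=\nu(v)>0$ because $L\ne0$. The point $v$ is an
endpoint of $\V_L(\Gamma)$ and $v>\|C\|^2$, so the second constraint in
\eqref{eq:interval} is tight. As $\|C\|_F^2\in\V_L(\Gamma)$, this means
\[
 s\bigl(\|C\|_F^2-v\bigr)=2\nu.
\]
The matrix $W$ in \eqref{eq:opt} is PSD and satisfies $WRW=J$ and $\Tr(WR)=\nu$.
Consequently $\ker W=\ker J=\ker L$, and $\Tr(W^+J)=\Tr(WR)=\nu$.

If $s=-1$, then $R\succeq(v-\|C\|_F^2)I_N=2\nu I_N$, so $\Tr W\le1/2$. Thus
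$\lambda=(1+s\Tr W)^{-1}$ is positive for both signs, and
$(t,Y)=\lambda(s,W)$ is a multiplier pair with $c=s$. The right side of
\eqref{eq:slack} equals $\lambda(-2\nu+\nu+\nu)=0$. Hence
$\chi_{t,Y}(\Gamma)=w(\Gamma)$.

\emph{Boundary points.}
The set $\{(\Gamma,v):\Gamma\in\B,\ v\in\V_L(\Gamma)\}$ is closed, and it is
bounded by \eqref{eq:vmax}. Therefore $w$ is lower semicontinuous. The function
$s\mu^2+\bar w$ is convex, being the supremum of the convex functions
$(s-c)\mu^2+(c\mu^2+\chi_{t,Y})$. For $\Gamma\in\B$ and $0<h<1$, the point
$\Gamma_h=(1-h)\Gamma+hI_N/2$ is interior. Thus
\[
 w(\Gamma)\le\liminf_{h\downarrow0}w(\Gamma_h)
 =\liminf_{h\downarrow0}\bar w(\Gamma_h)\le\bar w(\Gamma),
\]
where the last step uses convexity and the continuity of $\mu$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:recovery}}
\label{app:main}
\begin{proof}
The function $\Phi=\sup_m\psi_m$ is finite on $\B$ and is a supremum of
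continuous convex functions. It is therefore convex and lower semicontinuous,
and it attains its minimum. At a projector $P$ we have $\Theta=0$, so
$\V_{L_\ell}(P)=\{\|C_\ell\|_F^2\}$. When $\I$ contains every factor,
\eqref{eq:hf} then gives $\Phi(P)=\langle H\rangle_P$.

\emph{Every certificate lies below $\Phi$.}
Let $H-\varepsilon I=\Sigma_0+\sum_{\ell\in\I}\Sigma_\ell$, with
$\Sigma_0\in\mathcal C_0$ and $\Sigma_\ell\in\mathcal C_{L_\ell}$. By
Proposition~\ref{prop:matching},
\[
 \Sigma_0=\wh{H_1}-\varepsilon I+\sum_{\ell\in\I}\wh\alpha_\ell
 +\sum_{\ell=1}^r(s_\ell-c_\ell)\wh L_\ell^{\,2}.
\]
Lemma~\ref{lem:base} gives $c_\ell\le s_\ell$. By
Proposition~\ref{prop:elim}(a), the pairs $(t_\ell,Y_\ell)$ thus form an element
$m$ of $\mathcal M$. The same two results give, for all $\Gamma\in\B$,
\begin{equation}
 \varepsilon\le2\Tr(H_1\Gamma)+\sum_{\ell\in\I}\alpha_\ell(\Gamma)
 +\sum_{\ell=1}^r(s_\ell-c_\ell)\mu_\ell^2\le\psi_m(\Gamma)\le\Phi(\Gamma).
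 \label{eq:weak}
\end{equation}
Hence $\varepsilon^\star\le\min_\B\Phi$.

\emph{The recovery identity.}
Fix $m\in\mathcal M$ and $\Gamma\in\B$, and use the blocks \eqref{eq:recover}.
With $\Sigma_\ell=0$ and $\alpha_\ell=0$ for $\ell\notin\I$, we have
\[
 s_\ell\wh L_\ell^{\,2}=\Sigma_\ell+\wh\alpha_\ell
 +(s_\ell-c_\ell)\bigl[(\wh L_\ell-\mu_\ell I)^2+2\mu_\ell\wh L_\ell-\mu_\ell^2I\bigr].
\]
Sum over $\ell$ and add $\wh{H_1}$. This gives
\begin{equation}
 H-\wh\beta=\sum_{\ell\in\I}\Sigma_\ell
 +\sum_{\ell=1}^r(s_\ell-c_\ell)(\wh L_\ell-\mu_\ell I)^2\in\mathcal C,
 \label{eq:tangent}
\end{equation}
where $\beta$ is affine. By Proposition~\ref{prop:elim}(b), $\beta$ is the
tangent plane of $\psi_m$ at $\Gamma$.

For any affine function $\beta$ with gradient $G$, the relations \eqref{eq:car}
give
\begin{equation}
 \wh\beta-\Bigl(\min_\B\beta\Bigr)I=\tfrac12\wh G+\Tr\bigl((-G)_+\bigr)I
 =\frac12\sum_\sigma\bigl(a_\sigma^\dagger G_+a_\sigma
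 +\bar a_\sigma^\dagger(-G)_+\bar a_\sigma\bigr)\in\mathcal C_0.
 \label{eq:linear}
\end{equation}
For the tangent plane, $\min_\B\beta=\psi_m(\Gamma)-g_{\rm FW}$. Adding
\eqref{eq:tangent} and \eqref{eq:linear} proves \eqref{eq:certificate}. Together
with \eqref{eq:weak}, this proves the first interval in
Proposition~\ref{prop:recovery}. For interior $\Gamma$ and the multipliers of
Proposition~\ref{prop:interval}, we have $\psi_m(\Gamma)=\Phi(\Gamma)$. Since
$\beta\le\psi_m\le\Phi$ on $\B$, the matrix $G$ is a subgradient of $\Phi$, and
the second interval follows.

\emph{No duality gap.}
Let $\mathcal A$ be the convex set of affine functions $\beta$ with
$H-\wh\beta\in\mathcal C$. By \eqref{eq:tangent},
$\sup_{\beta\in\mathcal A}\beta(\Gamma)\ge\sup_m\psi_m(\Gamma)=\Phi(\Gamma)$ on
$\B$. By \eqref{eq:linear}, $\varepsilon^\star\ge\min_\B\beta$ for every
$\beta\in\mathcal A$. The minimax theorem~\cite{sion} allows the extrema of a
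continuous function, affine in each argument, to be exchanged over two convex
sets when one of them is compact. Therefore
\[
 \varepsilon^\star\ge\sup_{\beta\in\mathcal A}\min_\B\beta
 =\min_{\Gamma\in\B}\sup_{\beta\in\mathcal A}\beta(\Gamma)\ge\min_\B\Phi.
\]

\emph{Attainment.}
The cone $\mathcal C$ is the linear image of a closed cone of Gram matrices and
scalars $t_\ell$. We show that only the origin is mapped to zero. If a sum of
squares vanishes, then each square vanishes. It thus suffices that the
generators within each Gram block be linearly independent, since then all Gram
matrices vanish and $L_\ell\neq0$ forces $t_\ell=0$.

Independence is clear for the lists defining $\mathcal C_0$. Suppose that
$x^Ta_\uparrow+y^Ta_\uparrow\wh L=0$ for real vectors $x,y$. The only term acting
nontrivially on $\mathcal F_\downarrow$ is $y^Ta_\uparrow\otimes\widetilde L$,
and $\widetilde L$ is not a multiple of $I$. Hence $y=0$, and then $x=0$. The
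argument for creation operators is the same.

A linear image of a closed finite-dimensional cone that meets the kernel only at
the origin is closed. So $\mathcal C$ is closed, and \eqref{eq:sos} has an
optimal certificate. Its multipliers satisfy
$\min_\B\psi_m\ge\varepsilon^\star$ by \eqref{eq:weak}. Every $m$ satisfies
$\min_\B\psi_m\le\min_\B\Phi$. This completes the proof of \eqref{eq:main}.

Finally, let $m$ be maximizing and let $\Gamma$ minimize $\Phi$. Then
$\varepsilon^\star\le\psi_m(\Gamma)\le\Phi(\Gamma)=\varepsilon^\star$. Thus
$\Gamma$ minimizes $\psi_m$, so $g_{\rm FW}=0$ and \eqref{eq:certificate} is
optimal.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:qp}}
\label{app:qp}
\begin{proof}
The functions $\phi$, $X$, and $\Tr(\Omega\Gamma^2)$ are convex, so $\phi_\tau$
is convex. The stated pairs have $c_\ell=1$ and
\[
 t_\ell^2L_\ell Y_\ell^+L_\ell=\frac{\tau^2}{1-\tau}\|L_\ell\|_*|L_\ell|.
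\]
Hence $\psi_m-\phi_\tau=\sum_\ell\Tr(Y_\ell C_\ell^TC_\ell)\ge0$. From
$g_{ijkl}=2\sum_\ell(L_\ell)_{ij}(L_\ell)_{kl}$ we get
$\mathcal J(\Gamma)=\sum_\ell\mu_\ell L_\ell$ and
$\mathcal K(\Gamma)=2\sum_\ell L_\ell\Gamma L_\ell$. Thus
$X(\Gamma)=\Tr(\mathcal K(I_N)\Gamma^2)-\Tr(\Gamma\mathcal K(\Gamma))$, and
differentiation gives the gradient.
\end{proof}

\section{Proofs of the accuracy estimates}
\label{app:accuracy}

\subsection{Two matrix estimates}
\begin{lemma}
\label{lem:kappa}
For $A\in\Sym^N$ and $\Gamma\in\B$,
\begin{gather*}
 X(A)\le2\kappa\|A\|_F^2,\qquad\sum_\ell\mu_\ell(A)^2\le4\kappa\|A\|_F^2,\qquad
 \sum_\ell L_\ell^2\preceq\kappa I_N,\\
 \sum_\ell\|L_\ell\Theta^{1/2}\|_*^2\le\kappa\Tr\Theta,\qquad
 X(\Gamma)+2\kappa\Tr\Theta\le\kappa N/2.
\end{gather*}
\end{lemma}
\begin{proof}
Work in an eigenbasis of one factor $L$, with eigenvalues $\lambda_i$. For
$i\ne j$, we have $(\lambda_i-\lambda_j)^2\le\|L\|_*(|\lambda_i|+|\lambda_j|)$.
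Hence $\|[A,L]\|_F^2\le2\|L\|_*\Tr(|L|A^2)$. The Cauchy--Schwarz inequality gives
\[
 (\Tr LA)^2\le\|L\|_*\sum_i|\lambda_i|A_{ii}^2\le\|L\|_*\Tr(|L|A^2),
\]
and likewise
\[
 \|L\Theta^{1/2}\|_*^2\le\bigl\||L|^{1/2}\bigr\|_F^2\,
 \bigl\||L|^{1/2}\Theta^{1/2}\bigr\|_F^2=\|L\|_*\Tr(|L|\Theta).
\]
Also $L^2\preceq\|L\|_*|L|$. Summing over the factors and using
$\Omega\preceq\kappa I_N$ proves the first four claims. The last follows from
$X(\Gamma)=X(\Gamma-I_N/2)$ and $\|\Gamma-I_N/2\|_F^2=N/4-\Tr\Theta$.
\end{proof}

\begin{lemma}
\label{lem:gap}
Let $K\in\Sym^N$ have $d_\delta$ eigenvalues in $(-\delta,\delta)$, and let
$\Gamma_0$ minimize $\Tr(K\Gamma)$ on $\B$. Then $\Tr\Theta(\Gamma_0)\le d_\delta/4$,
and for every $\Gamma\in\B$,
\[
 \Tr\bigl(K(\Gamma-\Gamma_0)\bigr)\ge
 \delta\bigl(\|\Gamma-\Gamma_0\|_F^2+\Tr\Theta(\Gamma)-d_\delta\bigr).
\]
\end{lemma}
\begin{proof}
By minimality, $\Gamma_0$ is the identity on the negative eigenspace of $K$ and
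zero on the positive eigenspace. Choose a common eigenbasis, with eigenvalues
$k_i$ for $K$ and $p_i$ for $\Gamma_0$. A fractional $p_i$ can occur only where
$k_i=0$, which proves the first claim.

Put $x_i=\Gamma_{ii}$ in this basis. The $i$th diagonal entry of
$(\Gamma-\Gamma_0)^2+\Theta(\Gamma)$ is
\[
 z_i=x_i(1-p_i)^2+(1-x_i)p_i^2\in[0,1].
\]
For each sign of $k_i$ we have $k_i(x_i-p_i)=|k_i|z_i$. Hence
$\Tr(K(\Gamma-\Gamma_0))=\sum_i|k_i|z_i\ge\delta(\sum_iz_i-d_\delta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:strict}}
\begin{proof}
By \eqref{eq:interval}, $\min\V_L(\Gamma)\ge0$, with equality exactly when $C=0$.
For $H_2\succeq0$ we thus have $\Phi\ge\phi$, with equality exactly at matrices
that commute with every factor. Both minima are attained, so the first statement
follows.

For two noninteracting fragments, pad their Gram matrices with zeros and add
their certificates. This shows that the joint bound is at least the sum of the
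fragment bounds. At $\Gamma=\Gamma'\oplus\Gamma''$, both $C_\ell$ and
$L_\ell\Theta^{1/2}$ are supported on the fragment of $L_\ell$. Hence
$\Phi(\Gamma)$ is the sum of the fragment objectives, and
Theorem~\ref{thm:main} gives the reverse inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}
\begin{proof}
The first two inequalities in \eqref{eq:error} follow from
$\varepsilon^\star\le E_0$ and Proposition~\ref{prop:qp}. First-order optimality
shows that $\Gamma_0$ minimizes $\Tr(K\Gamma)$ on $\B$. Fix $\Gamma\in\B$, and put
$x=\|\Gamma-\Gamma_0\|_F$ and $\theta=\Tr\Theta(\Gamma)$. Convexity of $\phi$ and
Lemma~\ref{lem:gap} give
\[
 \phi(\Gamma)-\varepsilon_0\ge2\delta(x^2+\theta-d_\delta).
\]
Our choice of $\tau$ makes $\kappa\tau^2/(1-\tau)=2\delta\tau\le2\delta$. Therefore
\[
 \phi_\tau(\Gamma)-\varepsilon_0\ge2\delta x^2+\tau X(\Gamma)-2\delta d_\delta.
\]
The function $\sqrt X$ is a seminorm, so Lemma~\ref{lem:kappa} gives
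$\sqrt{X(\Gamma_0)}\le\sqrt{X(\Gamma)}+\sqrt{2\kappa}\,x$. By the
Cauchy--Schwarz inequality,
\[
 X(\Gamma_0)\le\Bigl(\frac1\tau+\frac\kappa\delta\Bigr)
 \bigl(\tau X(\Gamma)+2\delta x^2\bigr).
\]
Set $\rho=(1/\tau+\kappa/\delta)^{-1}=2\delta/(2\delta+3\kappa)$. We have shown that
\begin{equation}
 \min_\B\phi_\tau-\varepsilon_0\ge\rho X(\Gamma_0)-2\delta d_\delta.
 \label{eq:gain}
\end{equation}

On the other hand, \eqref{eq:hf} and Lemma~\ref{lem:kappa} give
\begin{equation}
 E_0-\varepsilon_0\le X(\Gamma_0)+2\kappa\Tr\Theta(\Gamma_0)\le\kappa N/2.
 \label{eq:trial}
\end{equation}
With Lemma~\ref{lem:gap}, this implies
$X(\Gamma_0)\ge E_0-\varepsilon_0-\kappa d_\delta/2$. Substituting in
\eqref{eq:gain} yields
\[
 E_0-\min_\B\phi_\tau\le(1-\rho)(E_0-\varepsilon_0)+(2\delta+\rho\kappa/2)d_\delta,
\]
which proves \eqref{eq:error}. When $d_\delta=0$, the estimates \eqref{eq:gain}
and \eqref{eq:trial}, together with $\min_\B\phi_\tau\le E_0$, give
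\eqref{eq:olderror}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signed}}
\begin{proof}
Only the first inequality needs proof. Fix $\Gamma\in\B$, and put
$x=\|\Gamma-P\|_F$ and $\theta=\Tr\Theta(\Gamma)$. Let $b_\ell$ be the PSD
bilinear form on $\Sym^N$ with $b_\ell(A,A)=\mu_\ell(A)^2+\|[A,L_\ell]\|_F^2$.
Let $v_\ell$ be the minimizing variances in \eqref{eq:Phi}. Then
\[
 \Phi(\Gamma)-\langle H\rangle_P=2\Tr\bigl(H_1(\Gamma-P)\bigr)
 +\sum_\ell s_\ell b_\ell(\Gamma-P,\Gamma+P)
 +\sum_\ell s_\ell\bigl(v_\ell-\|C_\ell\|_F^2\bigr).
\]
The first term is at least $2\delta(x^2+\theta)$ by Lemma~\ref{lem:gap}.

Lemma~\ref{lem:kappa} gives $\sum_\ell b_\ell(A,A)\le6\kappa\|A\|_F^2$. Since
$\|\Gamma+P\|_F\le2\sqrt N$, the Cauchy--Schwarz inequality bounds the second
term in absolute value by $12\kappa\sqrt N\,x$.

For the third term, put $y_\ell=\|L_\ell\Theta^{1/2}\|_*$. By
\eqref{eq:interval} and \eqref{eq:vmax},
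\[
 \bigl|v_\ell-\|C_\ell\|_F^2\bigr|\le2y_\ell\sqrt{v_\ell}
 \le2y_\ell\|C_\ell\|_F+4y_\ell^2.
\]
Lemma~\ref{lem:kappa} and $\theta\le N/4$ bound the sum of the right sides by
\[
 2\sqrt{\kappa\theta X(\Gamma)}+4\kappa\theta\le(2+\sqrt2)\kappa\sqrt{N\theta}.
\]
Minimizing separately over $x$ and $\sqrt\theta$ gives
\[
 \Phi(\Gamma)-\langle H\rangle_P\ge
 -\frac{144+(2+\sqrt2)^2}{8}\,\frac{\kappa^2N}{\delta}
 \ge-\frac{20\kappa^2N}{\delta}.
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hubbard}}
\begin{proof}
First take $L=e_ie_i^T$. Put $n=\Gamma_{ii}$, $\theta=\Theta_{ii}$, and
$y=(\Gamma-nI_N)e_i$. Then $y\perp e_i$ and $b:=\|y\|^2=n(1-n)-\theta$. We have
$C=ye_i^T-e_iy^T$ and $C^TC=be_ie_i^T+yy^T$. Thus $\|C\|^2=b$, $\|C\|_F^2=2b$, and
$\nu(v)=\sqrt{(v-b)\theta}$.

With $\xi=\sqrt{v-b}$, the condition in \eqref{eq:interval} becomes
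$|\xi^2-b|\le2\xi\sqrt\theta$. Equivalently,
$|\xi-\sqrt{b+\theta}|\le\sqrt\theta$. The endpoints of the variance interval are
therefore
\[
 2n(1-n)\pm2\sqrt{n(1-n)\theta}.
\]
Multiplying $L$ by $\sqrt{|U|/2}$ multiplies the interval by $|U|/2$. This gives
\eqref{eq:hubbard}.

For $N=2$, write $T_{12}=-h$ and let $\Pi=\operatorname{diag}(1,-1)$. The
function \eqref{eq:hubbard} is invariant under
$\Gamma\mapsto I_2-\Pi\Gamma\Pi$. By convexity, we may thus take $n_1=n_2=1/2$.
With $x=\Gamma_{12}\in[-1/2,1/2]$,
\[
 \Phi=\frac U2-4hx-|U|\sqrt{1/4-x^2},\qquad
 \min\Phi=\frac{U-\sqrt{U^2+16h^2}}2.
\]
The symmetric covalent and ionic two-electron singlets span an invariant
subspace on which $H$ has the matrix
$\left[\begin{smallmatrix}0&-2h\\-2h&U\end{smallmatrix}\right]$. Its lower
eigenvalue is $\min\Phi$. Hence $E_0\le\varepsilon^\star\le E_0$.

Now let $N$ be arbitrary and $U>0$. Each variance is at least
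$\|C_i\|^2=\frac U2\sum_{j\ne i}\Gamma_{ij}^2$. Therefore
\[
 \Phi(\Gamma)\ge\sum_{i\ne j}\Bigl(2T_{ij}\Gamma_{ij}+\frac U2\Gamma_{ij}^2\Bigr)
 \ge-\frac{2\|T\|_F^2}U.
\]
The state with one up-spin electron on every site has energy zero, so $E_0\le0$.

Finally, $\Tr T=0$ gives
$\phi(\Gamma)=2\Tr(T\Gamma)+\frac U2\sum_i(2n_i-1)^2\ge-\|T\|_*$ on $\B$. On a
bipartite graph, $\operatorname{sgn}(T)$ is an odd polynomial in $T$ and so has
zero diagonal. Equality then holds at $\Gamma=(I_N-\operatorname{sgn}T)/2$.
\end{proof}

\end{document}
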